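\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dtv}{d_{\mathsf{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{A Simple Proof of List-Decodable Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

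\begin{document}
\maketitle

\begin{abstract}
Ivkov and Kothari proved that the mean and covariance of a $d$-dimensional Gaussian can be list-decoded in time $n^{\poly(1/\alpha)}$ from $n\ge d^{\poly(1/\alpha)}$ samples, all but an $\alpha$ fraction of which have been replaced by an adversary. The list has size $2^{\poly(1/\alpha)}$, and one of its members has Mahalanobis, multiplicative spectral and relative Frobenius error $\poly(1/\alpha)$. Their theorem extends to all certifiably anti-concentrated and hypercontractive distributions.

We give a short, self-contained proof of this theorem. The original proof combines four sum-of-squares algorithms. Our algorithm is one deterministic loop that deletes points until the remaining set passes two tests, and then reads off the empirical mean and covariance of that set. The first test is an eigenvalue computation. The second is a sum-of-squares relaxation with three constraints besides Booleanity, and its analysis is a scalar recurrence. The proof covers strong contamination, singular covariances and the word RAM model, and it needs no certificate of hypercontractivity.
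\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

How much can an efficient algorithm learn about the shape of a distribution when most of its input has been forged? And how much machinery does it need?

If only an $\alpha<1/2$ fraction of the data is genuine, several answers may explain the input equally well. One therefore asks for a short list that contains a good answer~\cite{BBV08,CSV17}. For the mean, this problem has elementary solutions. The \emph{multi-filter}~\cite{DKS18,DKK20} looks for a direction of large variance and deletes points at one end of it, trying both ends when it cannot tell which is right.

\paragraph{List-decodable covariance estimation}
Covariances are harder, because the inliers may be almost flat in a direction in which the data as a whole looks ordinary. Sum-of-squares (SoS) certificates of anti-concentration were introduced to detect such directions in linear regression~\cite{KKK19,RY20}. Ivkov and Kothari~\cite{IK22} solved the general problem. Their algorithm alternates an SoS relaxation for \emph{coarse spectral recovery} with a second one for \emph{subgaussian restriction}. A third relaxation then gives the Frobenius guarantee, and a fourth, from~\cite{KS17}, gives the mean. The first and third search over entire replacement samples and include SoS certificates among their constraints.

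\paragraph{This Work}
We show that the multi-filter needs just one additional test to prove the whole theorem. This test never estimates a covariance. It only looks for a quadratic form that is unusually small on many points, and the multi-filter then uses that form to delete points.

\subsection{Our Results}

We use the contamination model and the three error measures of~\cite{IK22}. Throughout, $d\ge 2$.

\begin{definition}[Strong Contamination]
Let $x_1,\dots,x_n$ be independent draws from $D$. A \emph{$(1-\alpha)$-corrupted sample} is any sequence $y_1,\dots,y_n$, chosen with knowledge of the draws, such that up to reordering $y_i=x_i$ for at least $\alpha n$ indices.
\end{definition}

\begin{definition}[Accuracy]\label{def:accuracy}
Let $D$ have mean $\mu_*$ and covariance $\Sigma_*$. A pair $(\hat\mu,\hat\Sigma)$ is \emph{$\Delta$-accurate} if
\[
|\ip{\hat\mu-\mu_*,v}|\le \Delta\sqrt{v^\top\Sigma_*v}\ \ \forall v,\qquad
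\tfrac1\Delta\Sigma_*\preceq\hat\Sigma\preceq\Delta\Sigma_*,\qquad
\bigl\|\Sigma_*^{\dagger/2}(\hat\Sigma-\Sigma_*)\Sigma_*^{\dagger/2}\bigr\|_F\le\Delta .
\]
\end{definition}

Such a pair is within $\Delta^2$ of $(\mu_*,\Sigma_*)$ in the parameter distance of~\cite{IK22}. The matrix $\Sigma_*$ may be singular. As in~\cite{IK22}, the algorithm is given a bound $B$ on the bit complexity of $\mu_*$ and $\Sigma_*$ (Section~\ref{sec:model}).

\begin{theorem}[Gaussians; cf.\ {\cite[Theorem 1.4]{IK22}}]\label{thm:gauss}
There is a deterministic algorithm that, given a $(1-\alpha)$-corrupted sample of size $n\ge d^{\tilde O(\alpha^{-4})}$ from $\cN(\mu_*,\Sigma_*)$, outputs at most $k=2^{\tilde O(\alpha^{-16})}$ pairs in time $k\cdot(Bn)^{\tilde O(\alpha^{-4})}$. With probability at least $0.99$, one of the pairs is $O(\alpha^{-36})$-accurate and satisfies
\[
\dtv\bigl(\cN(\hat\mu,\hat\Sigma),\cN(\mu_*,\Sigma_*)\bigr)\le 1-\exp(-\poly(1/\alpha)).
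\]
\end{theorem}

This is a special case of the next theorem, whose hypotheses are defined in Section~\ref{sec:analytic}.

\begin{theorem}[Main Theorem; cf.\ {\cite[Theorems 1.6 and 8.6]{IK22}}]\label{thm:main}
Fix a constant $C\ge1$. Let $D$ be $C$-hypercontractive, and let $x,x'\sim D$ be independent. Suppose that the vector $w$ is $s$-certifiably $(C,\delta)$-anti-concentrated in one of the following cases:
\begin{enumerate}
\item[(a)] $w=(x-x')/\sqrt2$ and $C\delta\le 2^{-15}\alpha^4$;
\item[(b)] $w=(1,x)$ and $C\delta\le 2^{-8}\alpha^2$;
\item[(c)] $w=x$, the mean is zero, and $C\delta\le 2^{-8}\alpha^2$.
\end{enumerate}
There is a deterministic algorithm that, given the case, these parameters and a $(1-\alpha)$-corrupted sample of size $n\ge(ds/\delta)^{O(s)}$, outputs at most $k=(2/\alpha)^{O(\delta^{-4}\alpha^{-8})}$ pairs in time $k\cdot(Bn)^{O(s\log(1/\delta))}$. With probability at least $0.99$, one of the pairs is $O(\delta^{-8}\alpha^{-20})$-accurate.
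\end{theorem}

In~\cite{IK22}, $\delta=\poly(\alpha)$ and $s=O(1/\delta^2)$. Theorem~\ref{thm:main} then gives $d^{\poly(1/\alpha)}$ samples, time $(Bn)^{\poly(1/\alpha)}$, list size $2^{\poly(1/\alpha)}$ and error $\poly(1/\alpha)$, which is their theorem. Two points in their statement need a comment.

\begin{remark}[Anti-concentration with an unknown mean]
Ivkov and Kothari define certifiable anti-concentration for distributions of mean zero, and use $\delta=\Theta(\alpha^3)$. This is covered by case (c). For an unknown mean, their proof applies the property to pairwise differences, with $\alpha^2/2$ in place of $\alpha$ and hence $\delta=\Theta(\alpha^6)$. This is covered by case (a). Anti-concentration around an unknown mean would not suffice on its own. The uniform distribution on two reals $\mu\pm\tau$ has that property (take $p(\xi)=2-2\xi^2$ in Definition~\ref{def:ac}), yet for $\alpha\le1/3$ the adversary can present $n$ copies of $\mu+\tau$ and hide $\tau$ completely.
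\end{remark}

\begin{remark}[One-sided spectral bounds]
Theorem 8.6 of~\cite{IK22} normalizes the spectral estimate to dominate $\Sigma_*$. Our $\Delta\hat\Sigma$ does so. In their proof, too, this bound and the Frobenius bound come from different matrices, and this is unavoidable. A sample from $\cN(0,I)$ is, with high probability, a $\frac12$-corrupted sample from $\cN(0,I+e_je_j^\top)$ for every $j\le d$. But a matrix within Frobenius distance $O(\Delta)$ of $I$ dominates only $O(\Delta^2)$ of these covariances.
\end{remark}

\subsection{Comparison with Related Work}

To our knowledge, \cite{IK22} contains the only earlier proof of the full theorem. We use none of its lemmas, but we take ideas from it and from several other papers.

\paragraph{Multi-filters}
Section~\ref{sec:variance} is the multi-filter of Diakonikolas, Kane and Stewart~\cite{DKS18}, applied to quadratic forms normalized by the current second moment. Diakonikolas, Kane, Lee, Pensia and Pittas~\cite{DKLPP23} used it in this way to find a matrix $H$ with $\|H^{-1/2}\Sigma_*H^{-1/2}-I\|_F\le\poly(1/\alpha)$. That bound allows $\Sigma_*$ to be arbitrarily thinner than $H$ in some direction, so it gives neither the spectral nor the total variation guarantee. The use of the Paley--Zygmund inequality to bound the number of branchings comes from~\cite{IK22}.

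\paragraph{Programs for anti-concentration}
Our program is a variant of the regression programs of~\cite{KKK19,RY20}. It is closest to the anti-concentration program of Bakshi, Kothari, Rajendran, Tulsiani and Vijayaraghavan~\cite{BKRTV24}, who use it to find a direction separating the components of a mixture. Minimizing a norm to force overlap with the inliers is due to~\cite{KKK19,RY20}, following~\cite{HS17}. Reweighting by powers of the overlap to reduce error is due to Bakshi and Kothari~\cite{BK21} and also appears in~\cite{IK22}.

Our contribution is the observation that this direction-finding program supplies everything that the multi-filter lacks, together with the short analysis that results.

\section{Technical Overview}

Replace each point $y_i$ by the matrix $Y_i=(1,y_i)(1,y_i)^\top$. The mean and covariance can both be read from $M=\E(1,x)(1,x)^\top$, so it is enough to estimate $M$. We maintain a set $T$ of indices, and our estimate is the average $M_T$ of the $Y_i$ over $T$.

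We aim to delete only sets in which the proportion of inliers is at most $\gamma=\alpha/8$. However many such deletions occur, at most $\gamma n$ inliers are lost. Anti-concentration of the surviving inliers then gives $M\preceq\poly(1/\alpha)M_T$ at all times. Two things can still be wrong with $M_T$.

\paragraph{Some quadratic form has large variance on $T$}
The inliers are concentrated under every quadratic form. So either there is a tail consisting mostly of outliers, or there are two large sets, far apart, one of which consists mostly of outliers. We delete the tail, or we branch and delete each set in turn.

\paragraph{$M$ is much smaller than $M_T$ in some direction}
Then there is a matrix $Q\succeq0$ whose scores $\ip{Q,Y_i}$ average to $1$ on $T$ but are tiny on $\gamma n$ points. \emph{Any} such $Q$ lets us make progress, even one planted by the adversary. If the low-scoring set has few inliers, we can delete it. If it has many, anti-concentration forces nearly all inliers to score low, so we can delete the high-scoring set. Both sets are large, so we can afford to try both.

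\paragraph{Why the rounding is easy}
An SoS certificate of anti-concentration has an additive slack. In~\cite{IK22} the rounding must produce a covariance that is accurate in all directions at once, and controlling the slack there takes certifiable hypercontractivity and a Frobenius bootstrapping argument. Here only the single number $\ip{Q,M}$ has to be small. Each reweighting halves the slack, and averaging finishes the proof.

When neither problem occurs, $M_T$ and $M$ are spectrally close. The variance bound then gives the Frobenius guarantee with no further computation.

\section{Preliminaries}

For symmetric matrices, $\ip{A,A'}=\tr(AA')$. For $M\succeq0$, put $\|A\|_M=\|M^{1/2}AM^{1/2}\|_F=\tr(AMAM)^{1/2}$. We use two standard facts:
\[
M\preceq KN\ \Longrightarrow\ \|A\|_M\le K\|A\|_N,\qquad\qquad Q\succeq0\ \Longrightarrow\ \|Q\|_M\le\ip{Q,M}.
\]

\subsection{Computational Model}\label{sec:model}
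As in~\cite{IK22}, the entries of $\mu_*$ and $\Sigma_*$ are $B$-bit rationals. The input points are rounded to a precision chosen by the algorithm and have $\poly(B,d,\log(1/\delta))$ bits. The main text uses exact points and exact solutions of convex programs. Appendix~\ref{app:bits} removes both idealizations.

\subsection{Sum-of-Squares Preliminaries}
Our polynomials have real variables and Boolean variables $z_i$, and are taken modulo $z_i^2=z_i$. We write $\vdash f\le g$ if $g-f$ is a sum of squares. Sums and products of sums of squares are sums of squares. So are $z_i$, $1-z_i$, nonnegative quadratic forms, and nonnegative univariate polynomials.

A \emph{pseudo-expectation} of degree $\ell$ for a system of constraints is a linear functional $\pE$ on polynomials of degree at most $\ell$ such that $\pE1=1$, $\pE h^2\ge0$, and $\pE[h^2g]\ge0$ for each constraint $g\ge0$, whenever the degrees allow. An equation counts as two inequalities. These functionals form a convex set, described by a semidefinite program, that contains the evaluation at every true solution.

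\subsection{Analytic Properties of Distributions}\label{sec:analytic}

\begin{definition}[Certifiable Anti-Concentration~\cite{KKK19,RY20,IK22}]\label{def:ac}
Let $s\ge2$ be even, let $w$ be a random vector, and put $\sigma=\sigma(v)=\E\ip{w,v}^2$. We call $w$ \emph{$s$-certifiably $(C,\delta)$-anti-concentrated} if there is an even univariate polynomial $p$, of degree at most $s$ and with coefficients at most $s^{O(s)}$ in magnitude, such that $q(w,v)=\sigma^{s/2}p(\ip{w,v}/\sqrt\sigma)$ satisfies, as a polynomial in $v$,
\begin{align}
&\vdash\ \sigma^s\le q(w,v)^2+\delta^{-2}\ip{w,v}^2\sigma^{s-1}\quad\text{for every fixed }w,\label{eq:ac1}\\
&\vdash\ \E\,q(w,v)^2\le C\delta\,\sigma^s.\label{eq:ac2}
\end{align}
\end{definition}

\begin{definition}[Hypercontractivity]
$D$ is \emph{$C$-hypercontractive} if every symmetric $A$ satisfies
\[
\E_{x\sim D}\ip{A,(x-\mu_*)(x-\mu_*)^\top-\Sigma_*}^4\le(4C\|A\|_{\Sigma_*})^4 .
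\]
\end{definition}

This is the fourth-moment case of the hypercontractivity inequality used in~\cite[Section 4]{IK22}. We need neither the higher moments nor an SoS proof. The next lemma is proved in Appendix~\ref{app:deferred}.

\begin{lemma}[Gaussians]\label{lem:gauss}
Let $x$ be any Gaussian vector, let $s\ge100$ be even, and let $\delta=10/\sqrt{s+1}$. Then the law of $x$ is $1$-hypercontractive, and $(1,x)$ is $s$-certifiably $(40,\delta)$-anti-concentrated.
\end{lemma}

\section{Good Sets and Pruning by Variance}\label{sec:variance}

In Sections~\ref{sec:variance}--\ref{sec:loop} the input is any sequence of matrices $Y_1,\dots,Y_n\succeq0$. For $T\subseteq[n]$, write $M_T=\E_{i\sim T}Y_i$. We fix the parameters
\[
\gamma=\frac\alpha8,\quad C_0=11C,\quad \Lambda=\frac2{\delta^2},\quad K=\frac{9\Lambda}{\gamma^3},\quad r=\frac{C_0K}\gamma,\quad V=37r^2,\quad \eta=\frac{\gamma^7}{100\,C_0\Lambda V}.
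\]
The following definition lists what we need from the inliers. Lemma~\ref{lem:sample} will show that they satisfy it.

\begin{definition}[Good Set]\label{def:good}
A set $G\subseteq[n]$ with $|G|\ge4\gamma n$ is \emph{good} for $M\succeq0$ if it has two properties.
\begin{enumerate}
\item \textbf{Concentration:} $\frac1n\sum_{i\in G}\ip{A,Y_i-M}^4\le(C_0\|A\|_M)^4$ for all symmetric $A$.
\item \textbf{Anti-concentration:} Let $a=\frac1n\sum_{i\in G}z_i$ and $e=\frac1n\sum_{i\in G}z_i\,u^\top Y_iu$. There is a quadratic form $\sigma=\sigma(u)$ with $0\le\sigma\le u^\top Mu$ such that, in degree $O(s)$,
\begin{align}
&\vdash\ a^2\sigma^s\le\tfrac14\gamma^4\sigma^s+\Lambda e\,\sigma^{s-1},\label{eq:g1}\\
&\vdash\ a\cdot u^\top Mu\le 2e+5\sigma.\label{eq:g2}
\end{align}
\end{enumerate}
\end{definition}

On a first reading, take $\sigma=u^\top Mu$, which makes \eqref{eq:g2} trivial. The extra freedom handles case (a) and the rounding of the input.

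Through Section~\ref{sec:loop}, $G$ denotes any set that is good for $M$. The algorithm knows neither. Call $R\subseteq[n]$ \emph{safe} if $|R\cap G|\le\gamma|R|$, and call $T\subseteq[n]$ \emph{alive} if $|T\cap G|\ge3\gamma n$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\#\{i\in G:\ |\ip{A,Y_i-M}|\ge\tau\}\le n\,(C_0\|A\|_M/\tau)^4\qquad\text{for all }\tau>0.
\end{equation}

\begin{lemma}[Lower Bound]\label{lem:lower}
If $S\subseteq G$ has size $an\ge\gamma^2n$, then $M\preceq9\Lambda a^{-2}M_S$. If $T$ is alive, then $M\preceq KM_T$, and every $A$ with $\|A\|_{M_T}\le1$ satisfies
\begin{equation}\label{eq:tailT}
\#\{i\in G:\ |\ip{A,Y_i-M}|\ge\tau\}\le\gamma^4n\,(r/\tau)^4 .
\end{equation}
\end{lemma}
\begin{proof}
Set $z=\mathbf 1_S$, so that $e=a\cdot u^\top M_Su$. Since $a\ge\gamma^2$, inequality \eqref{eq:g1} gives $\frac34a^2\sigma\le\Lambda e$. Then \eqref{eq:g2} gives $a\cdot u^\top Mu\le9\Lambda e/a^2$, which is the first claim. For the second, take $S=T\cap G$, for which $a\ge\gamma$ and $M_S\preceq M_T/\gamma$. Finally $C_0\|A\|_M\le C_0K=\gamma r$, so \eqref{eq:tailT} follows from \eqref{eq:tail}.
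\end{proof}

Say that $T$ has \emph{bounded variance} if $\Var_{i\sim T}\ip{A,Y_i}\le V\|A\|_{M_T}^2$ for all symmetric $A$. Both sides are quadratic forms in $A$, so linear algebra either confirms this or finds a violating $A$.

\begin{mdframed}
\begin{algorithm}[Pruning by Variance]\label{alg:var}\mbox{}
\begin{description}
\item[Given:] $T$ with $|T|\ge3\gamma n$, and $A$ with $\|A\|_{M_T}=1$ whose scores $f_i=\ip{A,Y_i}$ have variance greater than $V$ on $T$.
\item[Operation:] Let $L$ and $H$ consist of the $\lceil\gamma n\rceil$ lowest- and highest-scoring indices of $T$. Put $c=\max_Lf_i$ and $c'=\min_Hf_i$.
\begin{enumerate}
\item If $c'-c\ge2r$, return $L$ and $H$.
\item Otherwise, find $\tau\ge6r$ such that $R=\{i\in T:|f_i-c|\ge\tau\}$ has size at least $(r/\tau)^4|T|$, and return $R$.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

\begin{lemma}[Pruning]\label{lem:var}
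The threshold in Step 2 exists. If $T$ is alive, one of the returned sets is safe.
\end{lemma}
\begin{proof}
If no threshold worked, the variance of the scores would be at most
\[
\E_{i\sim T}(f_i-c)^2\le36r^2+\int_{6r}^\infty2\tau(r/\tau)^4\,d\tau<V,
\]
a contradiction. It suffices to search for $\tau$ among the values $|f_i-c|$.

Let $T$ be alive and put $f_*=\ip{A,M}$. In Step 1, one of $L$ and $H$ has all its scores at distance at least $r$ from $f_*$. By \eqref{eq:tailT}, that set has at most $\gamma^4n$ members in $G$, so it is safe.

In Step 2, fewer than $2\gamma n$ indices of $T$ score outside $[c,c']$. So by \eqref{eq:tailT}, some $i\in T\cap G$ has $f_i\in[c,c']$ and $|f_i-f_*|<r$. Hence $|f_*-c|\le3r\le\tau/2$, and every $i\in R$ has $|f_i-f_*|\ge\tau/2$. Using \eqref{eq:tailT} again,
$|R\cap G|\le16\gamma^4n(r/\tau)^4\le16\gamma^3|R|\le\gamma|R|$.
\end{proof}

\section{Thin Directions}\label{sec:thin}

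Call a matrix $Q\succeq0$ \emph{thin} for $T$ if $\ip{Q,M_T}=1$ and at least $\gamma n$ indices $i\in T$ have $\ip{Q,Y_i}\le1/V$. This condition can be checked directly. We first show how to find a thin matrix, and then how to use one.

\begin{theorem}[Finding a Thin Matrix]\label{thm:thin}
If $T$ is alive and $M_T\not\preceq(2C_0/\eta)M$, then Algorithm~\ref{alg:thin} returns a thin matrix.
\end{theorem}

\subsection{Algorithm}
The variables are a vector $u$ in the range of $M_T$ and Booleans $z_i$ for $i\in T$. We set $z_i=0$ for $i\notin T$, and write $z_S=\prod_{i\in S}z_i$. The constraints are
\[
\cA_T:\qquad u^\top M_Tu=1,\qquad \sum_{i\in T}z_i\ge\gamma n,\qquad \frac1n\sum_{i\in T}z_i\,u^\top Y_iu\le\eta .
\]
Put $\theta=4\Lambda\eta/\gamma^4$ and $t=\lceil s\log_2(2K/\theta)\rceil=O(s\log(1/\delta))$.

\begin{mdframed}
\begin{algorithm}[Finding a Thin Matrix]\label{alg:thin}\mbox{}
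\begin{description}
\item[Given:] A set $T\subseteq[n]$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Find a pseudo-expectation of degree $\ell=O(s+t)$ for $\cA_T$ that minimizes $\|\pE z\|_2$.
\item For every $S\subseteq T$ with $|S|\le2t+1$ and $\pE z_S>0$, form $Q_S=\pE[z_S\,uu^\top]/\pE z_S$.
\item Return a thin $Q_S$. If there is none, or if Step 1 is infeasible, return nothing.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

\subsection{Analysis of Rounding}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Let $a,e,\sigma$ be as in Definition~\ref{def:good}.

\emph{Step 1: the solution overlaps $G$.}
By hypothesis, some $u_0$ has $u_0^\top M_Tu_0=1$ and $u_0^\top Mu_0\le\eta/(2C_0)$. Since $M\preceq KM_T$, we may take $u_0$ in the range of $M_T$. Concentration with $A=u_0u_0^\top$ and H\"older's inequality give
\[
\frac1n\sum_{i\in G}u_0^\top Y_iu_0\le(1+C_0)\,u_0^\top Mu_0\le\eta .
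\]
So $(u_0,\mathbf 1_{T\cap G})$ solves $\cA_T$. The vector $\bar z=\pE z$ is therefore the shortest vector in a convex set containing $\mathbf 1_{T\cap G}$, and
\[
n\,\pE a=\ip{\bar z,\mathbf 1_{T\cap G}}\ge\|\bar z\|_2^2\ge\frac1n\Bigl(\sum_i\bar z_i\Bigr)^2\ge\gamma^2n .
\]
Put $m_j=\pE a^j$. The polynomial $(a-m_1)(a^j-m_1^j)=(a-m_1)^2\sum_{i<j}a^im_1^{j-1-i}$ is a sum of squares, and its pseudo-expectation is $m_{j+1}-m_1m_j$. Hence
\begin{equation}\label{eq:growth}
m_{j+1}\ge\gamma^2m_j>0\qquad\text{for }0\le j\le2t.
\end{equation}

\emph{Step 2: reweighting by $a$ makes $\sigma$ small.}
The third constraint of $\cA_T$ gives $e\le\eta$. Since $s$ is even, $\theta\sigma^{s-1}\le\sigma^s+\theta^s$ holds for all real $\sigma$, and so has an SoS proof. Multiply \eqref{eq:g1} by $a^{2j}$, and use these two facts and $\Lambda\eta=\frac14\gamma^4\theta$:
\[
\pE[a^{2j+2}\sigma^s]\le\tfrac14\gamma^4\,\pE[a^{2j}(2\sigma^s+\theta^s)] .
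\]
By \eqref{eq:growth}, the ratios $\rho_j=\pE[a^{2j}\sigma^s]/m_{2j}$ satisfy
\[
\rho_{j+1}\le\tfrac12\rho_j+\tfrac14\theta^s .
\]
Lemma~\ref{lem:lower} gives $\vdash\sigma\le Ku^\top M_Tu$. Also, $K^s-\sigma^s$ is $K-\sigma$ times a sum of squares. So the first constraint gives $\rho_0\le K^s$, and therefore $\rho_t\le2^{-t}K^s+\frac12\theta^s\le\theta^s$. The univariate inequality $\sigma^s\ge\theta^s+s\theta^{s-1}(\sigma-\theta)$ now yields $\pE[a^{2t}\sigma]\le\theta m_{2t}$.

\emph{Step 3: averaging.}
Multiply \eqref{eq:g2} by $a^{2t}$, and use $2\eta\le\theta$ and \eqref{eq:growth}:
\begin{equation}\label{eq:avg}
\pE[a^{2t+1}u^\top Mu]\le(2\eta+5\theta)m_{2t}\le\frac{6\theta}{\gamma^2}\,m_{2t+1}\le\frac{\gamma}{4C_0V}\,\pE a^{2t+1}.
\end{equation}
The polynomial $a^{2t+1}$ is a nonnegative combination of monomials $z_S=z_S^2$ with $|S|\le2t+1$. So one of the matrices $Q_S$ has $\ip{Q_S,M}\le\gamma/(4C_0V)$. Every $Q_S$ is positive semidefinite and has $\ip{Q_S,M_T}=1$.

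Finally, any $Q\succeq0$ with $\ip{Q,M_T}=1$ and $\ip{Q,M}\le\gamma/(2C_0V)$ is thin. Indeed, \eqref{eq:tail} with $\tau=1/(2V)$ shows that all but $\gamma^4n$ members of $T\cap G$ have $\ip{Q,Y_i}\le1/V$.
\end{proof}

\subsection{Splitting}

\begin{lemma}[Splitting]\label{lem:split}
Let $T$ have bounded variance and size at least $3\gamma n$, and let $Q$ be thin for $T$. Put
\[
L=\{i\in T:\ip{Q,Y_i}\le1/V\},\qquad H=\{i\in T:\ip{Q,Y_i}\ge1/2\}.
\]
Then both sets have size at least $|T|/(5V)$, and one of them is safe.
\end{lemma}
\begin{proof}
Thinness gives $|L|\ge\gamma n\ge|T|/(5V)$. Since $\|Q\|_{M_T}\le1$, the scores $\ip{Q,Y_i}$ have mean $1$ and variance at most $V$ on $T$. The Paley--Zygmund inequality gives $|H|\ge|T|/(4(1+V))\ge|T|/(5V)$.

Suppose $L$ is not safe. Then $|L\cap G|\ge\gamma^2n$, and Lemma~\ref{lem:lower} applied to $L\cap G$ gives
\[
\|Q\|_M\le\ip{Q,M}\le\frac{9\Lambda}{\gamma^4V}=\frac1{37C_0r}\le\frac14 .
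\]
By \eqref{eq:tail} with $\tau=1/4$, and since $\gamma r\ge1$, we get $|H\cap G|\le n/(9r)^4\le\gamma^2n/(5V)\le\gamma|H|$.
\end{proof}

\section{List-Decoding a Second Moment Matrix}\label{sec:loop}

We now combine the two tests. To \emph{recurse without} a set $R$ means to run the same procedure on $T\setminus R$.

\begin{mdframed}
\begin{algorithm}[List-Decoding]\label{alg:main}\mbox{}
\begin{description}
\item[Given:] $Y_1,\dots,Y_n\succeq0$ and a set $T$, initially $[n]$.
\item[Operation:] Perform the first step that applies.
\begin{enumerate}
\item If $|T|<3\gamma n$, stop.
\item If $T$ does not have bounded variance, run Algorithm~\ref{alg:var}. For each set it returns, recurse without that set.
\item If Algorithm~\ref{alg:thin} returns a thin matrix, form $L$ and $H$ as in Lemma~\ref{lem:split}. Recurse without $L$, and separately without $H$.
\item Add $M_T$ to the list.
\end{enumerate}
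\end{description}
\end{algorithm}
\end{mdframed}

Say that $\hat M$ is \emph{$\Delta$-close} to $M$ if $M/\Delta\preceq\hat M\preceq\Delta M$ and $|\ip{A,\hat M-M}|\le\Delta\|A\|_M$ for all symmetric $A$.

\begin{theorem}\label{thm:loop}
Algorithm~\ref{alg:main} makes $n\cdot(1/\gamma)^{O(V)}$ recursive calls and outputs at most $(1/\gamma)^{O(V)}$ matrices. If some set is good for $M$, then one of the outputs is $\Delta$-close to $M$, where
\[
\Delta=\frac{2C_0}{\eta}\Bigl(r+\sqrt{V/\gamma}\Bigr)=O(\delta^{-8}\alpha^{-20}).
\]
\end{theorem}
\begin{proof}
Every recursive call removes at least one index, so the recursion tree has depth at most $n$. At a node with two children, each child loses at least a $1/(5V)$ fraction of $T$. By Step 1, a path therefore contains $O(V\log(1/\gamma))$ such nodes. This proves both counts.

Start at the root and always move to a child obtained by deleting a safe set. The deleted sets are disjoint, so together they contain at most $\gamma n$ members of $G$. Thus $T$ stays alive. By Lemmas~\ref{lem:var} and~\ref{lem:split}, the walk can continue until it reaches Step 4. There, Lemma~\ref{lem:lower} and Theorem~\ref{thm:thin} give
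\[
M/K\preceq M_T\preceq(2C_0/\eta)M .
\]
Let $\|A\|_{M_T}\le1$. Since $T$ has bounded variance, at most $\gamma n$ indices of $T$ have $|\ip{A,Y_i-M_T}|\ge\sqrt{V/\gamma}$. By \eqref{eq:tailT}, at most $\gamma n$ indices of $G$ have $|\ip{A,Y_i-M}|\ge r$. Some $i\in T\cap G$ is in neither group, so $|\ip{A,M_T-M}|\le r+\sqrt{V/\gamma}$. To finish, rescale $A$ and use $\|A\|_{M_T}\le(2C_0/\eta)\|A\|_M$.
\end{proof}

\section{List-Decodable Mean and Covariance Estimation}\label{sec:final}

For a point $x$, write $\bar x=(1,x)$ in cases (a) and (b), and $\bar x=x$ in case (c). From now on, $M=\E_{x\sim D}\,\bar x\bar x^\top$ and $Y_i=\bar y_i\bar y_i^\top$. The next lemma follows from Chebyshev's inequality and summing \eqref{eq:ac1} over the sample. Its proof is in Appendix~\ref{app:deferred}.

\begin{lemma}[Sampling]\label{lem:sample}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $0.99$, every $(1-\alpha)$-corruption of the sample has a set that is good for $M$.
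\end{lemma}

\begin{lemma}[Reading Off the Parameters]\label{lem:read}
In cases (a) and (b), let $\hat M$ be $\Delta$-close to $M$. For $u=(b,v)$, complete the square in $b$ to write
\[
u^\top\hat Mu=\omega\,(b+\ip{\hat\mu,v})^2+v^\top\hat\Sigma v .
\]
Then $(\hat\mu,\hat\Sigma)$ is $2\Delta$-accurate.
\end{lemma}

For $\hat M=M_T$ we have $\omega=1$, and $\hat\mu,\hat\Sigma$ are the empirical mean and covariance of $T$.

\begin{proof}
We have $u^\top Mu=(b+\ip{\mu_*,v})^2+v^\top\Sigma_*v$, and the two forms agree up to a factor $\Delta$. Setting $v=0$ gives $\omega\ge1/\Delta$. Minimizing over $b$ gives $\Sigma_*/\Delta\preceq\hat\Sigma\preceq\Delta\Sigma_*$.

Let $h=\hat\mu-\mu_*$, and let $P=(-\mu_*\ \ I)\in\R^{d\times(d+1)}$. Then $PMP^\top=\Sigma_*$ and $P\hat MP^\top=\hat\Sigma+\omega hh^\top$. Hence $\omega hh^\top\preceq\Delta\Sigma_*$, which gives the bound on the mean.

For symmetric $A'$, the matrix $A=P^\top\Sigma_*^{\dagger/2}A'\Sigma_*^{\dagger/2}P$ has $\|A\|_M\le\|A'\|_F$. Closeness therefore gives $\|\Sigma_*^{\dagger/2}(\hat\Sigma+\omega hh^\top-\Sigma_*)\Sigma_*^{\dagger/2}\|_F\le\Delta$. Removing the rank-one term changes this norm by at most $\Delta$.
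\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main}. By Lemma~\ref{lem:sample} and Theorem~\ref{thm:loop}, with probability at least $0.99$ some output $\hat M$ is $\Delta$-close to $M$. In case (c), this says that $(0,\hat M)$ is $\Delta$-accurate. In cases (a) and (b), apply Lemma~\ref{lem:read}. The list size follows from $V=O(\delta^{-4}\alpha^{-8})$. Each call solves one convex program of size $n^{O(\ell)}$ and examines $n^{O(\ell)}$ matrices, where $\ell=O(s\log(1/\delta))$. Appendix~\ref{app:bits} carries this out in the word RAM model, at the cost of a factor $3$ in $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By Lemma~\ref{lem:gauss}, case (b) holds with $C=40$, $\delta=\Theta(\alpha^2)$ and $s=O(\alpha^{-4})$. This gives a $\Delta$-accurate pair with $\Delta=O(\alpha^{-36})$. The two Gaussians are then supported on the same affine subspace. Let $\nu_j\ge1/\Delta$ be the eigenvalues of $\Sigma_*^{\dagger/2}\hat\Sigma\Sigma_*^{\dagger/2}$ on the range of $\Sigma_*$. Since $\nu-1-\ln\nu\le(\nu-1)^2/\nu$, the Kullback--Leibler divergence satisfies
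\[
\mathrm{KL}=\tfrac12\|\Sigma_*^{\dagger/2}(\hat\mu-\mu_*)\|_2^2+\tfrac12\sum_j(\nu_j-1-\ln\nu_j)\le\Delta^3 .
\]
The Bretagnolle--Huber inequality $\dtv\le1-\frac12\exp(-\mathrm{KL})$~\cite[Lemma 2.6]{Tsy09} completes the proof.
\end{proof}

\appendix

\section{Deferred Proofs}\label{app:deferred}

Both lemmas proved here are variants of standard facts from~\cite{KKK19,RY20,BK21}. Certificates of anti-concentration around a shifted center also appear in~\cite{BKRTV24}.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Write $x=\mu_*+F\xi$, where $F$ is injective and $\xi$ has mean zero and identity covariance. Then $\bar x=J\bar\xi$ for an injective linear map $J$. The hypotheses pass to $\xi$ by linear substitution. Goodness passes back by substituting $J^\top u$ for $u$ and $J^\top AJ$ for $A$. So we may assume that $\mu_*=0$, $\Sigma_*=I$ and $M=I$.

Call a point \emph{short} if $\|x\|_2^2\le1000d/\alpha$. By Markov's inequality, with probability at least $0.998$ all but $\alpha n/2$ sample points are short. Let $G$ consist of the indices of short, uncorrupted points. Then $|G|\ge4\gamma n$.

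\emph{Empirical moments.}
Let $\phi$ be a square-integrable vector-valued function of one point, with norm at most $\Phi$ on short points. By Chebyshev's inequality, with probability at least $0.999$ the sample average of $\phi\phi^\top\mathbf 1_{\text{short}}$ is within $O(\Phi^2/\sqrt n)$ of its expectation in Frobenius norm. If $\Phi\le(ds/\delta)^{O(s)}$, our choice of $n$ thus gives
\begin{equation}\label{eq:cheb}
\frac1n\sum_{i\in G}\phi(x_i)\phi(x_i)^\top\preceq\E\,\phi\phi^\top+\delta I .
\end{equation}
The same holds for a function of two independent points, with $\frac1{n^2}\sum_{i,j\in G}$ on the left. Indeed, terms with disjoint indices are independent, and the terms with $i=j$ have total weight at most $1/n$.

We apply \eqref{eq:cheb} to three functions: $x$, the tensor $(\bar x\bar x^\top-I)^{\otimes2}$, and the symmetric coefficient tensor of the degree-$s$ form $q(w,\cdot)$. Each satisfies the bound on $\Phi$. For the third, \eqref{eq:cheb} and \eqref{eq:ac2} show that
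\begin{equation}\label{eq:qsum}
\vdash\ \frac1n\sum_{i\in G}q(\bar x_i,u)^2\le2C\delta\|u\|_2^{2s}
\qquad\text{or}\qquad
\vdash\ \frac1{n^2}\sum_{i,j\in G}q\Bigl(\frac{x_i-x_j}{\sqrt2},v\Bigr)^2\le2C\delta\|v\|_2^{2s}.
\end{equation}
The first holds in cases (b) and (c), and the second in case (a).

\emph{Concentration.}
We can write $\ip{A,\bar x\bar x^\top-I}=2\ip{h,x}+\ip{A',xx^\top-I}$, where $h$ and $A'$ are blocks of $A$, with $h=0$ in case (c). Hypercontractivity bounds the $L_4$ norm of the second term by $4C\|A'\|_F$. Applied to $hh^\top$, it bounds the $L_4$ norm of $\ip{h,x}$ by $\sqrt{1+4C}\,\|h\|_2$. The sum therefore has $L_4$ norm at most $9C\|A\|_F$. By \eqref{eq:cheb}, concentration holds on $G$, even with $10C$ in place of $C_0$.

\emph{Anti-concentration in cases (b) and (c).}
Take $\sigma=\|u\|_2^2$. Then \eqref{eq:g2} follows from $\vdash a\le1$. Multiply \eqref{eq:ac1} at $w=\bar x_i$ by $z_i/n$ and sum over $G$. Using $\vdash z_i\le1$, \eqref{eq:qsum} and $2C\delta\le\gamma^2/2$, we get
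\[
\vdash\ (a-\gamma^2/2)\,\sigma^s\le\delta^{-2}e\,\sigma^{s-1}.
\]
Multiplying by $a+\gamma^2/2$ and using $\vdash a+\gamma^2/2\le2$ gives \eqref{eq:g1}.

\emph{Anti-concentration in case (a).}
Write $u=(b,v)$, take $\sigma=\|v\|_2^2$, and put $g_i=b+\ip{x_i,v}$, so that $e=\frac1n\sum_{i\in G}z_ig_i^2$. For $w=(x_i-x_j)/\sqrt2$ we have $\vdash\ip{w,v}^2\le g_i^2+g_j^2$. Multiply \eqref{eq:ac1} by $z_iz_j/n^2$, sum over $i,j\in G$, and use \eqref{eq:qsum}:
\[
\vdash\ a^2\sigma^s\le2C\delta\,\sigma^s+2\delta^{-2}ae\,\sigma^{s-1}.
\]
Since $2C\delta\le\gamma^4/4$ and $\vdash a\le1$, this gives \eqref{eq:g1}. Finally, $\vdash z_ib^2\le2z_ig_i^2+2\ip{x_i,v}^2$. Summing and using \eqref{eq:cheb} gives $\vdash ab^2\le2e+4\sigma$. As $u^\top Mu=b^2+\sigma$, inequality \eqref{eq:g2} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
After diagonalizing, hypercontractivity follows from the bound $\E(\sum_j\nu_j(g_j^2-1))^4\le60(\sum_j\nu_j^2)^2$ for independent standard Gaussians $g_j$.

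Let $k=s+1$ and $W=k\delta=10\sqrt k$. With $T_k$ the Chebyshev polynomial, put
\[
p(\xi)=2\delta\,T_k(\xi/W)/\xi .
\]
Since $k$ is odd, $p$ is an even polynomial of degree $s$, and its coefficients are at most $2^{O(s)}$. If $|\xi|\le\delta$, then $\xi=W\sin\varphi$ with $|k\varphi|\le\pi/2$, so $|p(\xi)|=2|\sin k\varphi|/(k|\sin\varphi|)\ge4/\pi$. Hence
\begin{equation}\label{eq:p1}
1\le p(\xi)^2+\xi^2/\delta^2\qquad\text{for all real }\xi .
\end{equation}

Next, $|T_k(y)|\le\max(1,|2y|^k)$ gives $p(\xi)^2\le4\min(1,\delta^2/\xi^2)+4(2\xi/W)^{2k}$. Let $\xi$ be any Gaussian variable with $\E\xi^2=1$. Either its standard deviation is at least $1/2$, or its mean is at distance at least $1/3$ from $[-\frac12,\frac12]$. In both cases its density on that interval is at most $1$. So $\E\min(1,\delta^2/\xi^2)\le4\delta+4\delta^2\le8\delta$. The $L_{2k}$ norm of $\xi$ is at most $2\sqrt{2k}$, so $\E(2\xi/W)^{2k}\le0.32^k\le\delta$. Thus
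\begin{equation}\label{eq:p2}
\E\,p(\xi)^2\le40\delta .
\end{equation}

It remains to turn these bounds into SoS proofs. A univariate polynomial that is nonnegative on $[0,\infty)$ has the form $S_0(y)+yS_1(y)$ with $S_0,S_1$ sums of squares. Homogenizing, a form of even degree in $(X,Z)$ that is nonnegative for $X,Z\ge0$ equals $S_0(X,Z)+XZ\,S_1(X,Z)$. It therefore becomes a sum of squares when $X$ and $Z$ are replaced by nonnegative quadratic forms.

For $w=(1,x)$, the difference of the two sides of \eqref{eq:ac1} is a form of degree $s$ in $X=\ip{w,v}^2$ and $Z=\sigma$. It is nonnegative by \eqref{eq:p1}. Since $\ip{w,v}$ is Gaussian, the difference in \eqref{eq:ac2} is a form of degree $s$ in $X=(\E\ip{w,v})^2$ and $Z=\Var\ip{w,v}$. It is nonnegative by \eqref{eq:p2}.
\end{proof}

\section{Bit Complexity Analysis}\label{app:bits}

Choose an integer $\beta=\poly(B,d,\log(1/\delta))$, with $\beta\ge d$, that has the following properties.
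\begin{itemize}
\item The nonzero eigenvalues of $M$ lie in $[2^{-\beta},2^\beta]$.
\item The entries of the orthogonal projector $\Pi$ onto the range of $M$ have denominators at most $2^\beta$.
\item $\Delta\le2^\beta$, and $\|\bar x_i\|_2\le2^\beta$ for all $i$ in the set $G$ of Lemma~\ref{lem:sample}.
\end{itemize}
The first is possible because the product of the nonzero eigenvalues is, up to sign, a coefficient of the characteristic polynomial. For the second, $\Pi=U(U^\top U)^{-1}U^\top$, where $U$ consists of a maximal set of independent columns of $M$. For the third, the points of $G$ are short. Put $\lambda=2^{-20\beta}$.

\paragraph{Rounded inputs}
We run Algorithm~\ref{alg:main} on $Y_i=\bar y_i\bar y_i^\top+\lambda I$, where the $y_i$ are now rounded. With $O(\beta)$ binary places, each $i\in G$ has $Y_i=\bar x_i\bar x_i^\top+\lambda I+E_i$ with $\|E_i\|_F\le\lambda/2$.

The set $G$ is then good for $N=M+\lambda I$, with the same $\sigma$. Indeed, $\|A\|_M\le\|A\|_N$ and $|\ip{A,E_i}|\le\frac12\|A\|_N$, so concentration holds with constant $10C+\frac12\le C_0$. The polynomial $e$ grows by $\frac12\lambda a\|u\|_2^2$ plus a sum of squares. This preserves \eqref{eq:g1}, and it pays for the new term $\lambda a\|u\|_2^2$ on the left of \eqref{eq:g2}. So some output $\hat N$ is $\Delta$-close to $N$.

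\paragraph{Recovering the range exactly}
Form the rational matrix $\hat\Pi=\hat N(\hat N+\sqrt\lambda I)^{-1}$, which satisfies $0\preceq\hat\Pi\preceq I$. For unit vectors $u$ in the kernel of $M$ and $u'$ in its range,
\[
\|\hat\Pi u\|_2^2\le\frac{u^\top\hat Nu}{\sqrt\lambda}\le\Delta\sqrt\lambda,\qquad
\|(I-\hat\Pi)u'\|_2^2\le\sqrt\lambda\,u'^\top\hat N^{-1}u'\le2^\beta\Delta\sqrt\lambda .
\]
Both bounds are at most $2^{-8\beta}$. So each entry of $\hat\Pi$ is within $2\cdot2^{-4\beta}<\frac12 2^{-2\beta}$ of the corresponding entry of $\Pi$, and continued fractions recover $\Pi$ exactly.

The matrix $\hat M=\Pi\hat N\Pi$ is $\Delta$-close to $\Pi N\Pi=M+\lambda\Pi$. Since $\lambda\Pi\preceq M$ and $|\ip{A,\lambda\Pi}|\le\|A\|_M$, it is $3\Delta$-close to $M$. We apply this procedure to every output before reading off the parameters, and discard any output on which either step fails.

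\paragraph{The variance test}
Symmetric Gaussian elimination decides bounded variance exactly, and returns a rational violating $A$ if there is one. Normalizing $A$ introduces one square root, which can be removed from each comparison in Algorithm~\ref{alg:var} by squaring.

\paragraph{The convex program}
Let $\Gamma$ be $n^\ell$ plus the bit length of the input and the parameters. Represent $\pE$ by its values on the monomials that are multilinear in $z$. For $\epsilon>0$, relax the program as follows. Require that $\pE1=1$, that all values be at most $2\lambda^{-\ell}$ in magnitude, and that the matrix of each quadratic form $h\mapsto\pE[h^2g]$ be $\succeq-\epsilon I$. Here $g$ is $1$ or a constraint of $\cA_T$.

Since $M_T\succeq\lambda I$, a true solution has $\|u\|_2^2\le1/\lambda$. Under the hypothesis of Theorem~\ref{thm:thin}, the relaxed body therefore contains a ball of radius $\epsilon2^{-\poly(\Gamma)}$ around the evaluation at $(u_0,\mathbf 1_{T\cap G})$. The ellipsoid method~\cite{GLS88} then finds, in time $\poly(\Gamma,\log(1/\epsilon))$, a point of the body at which $\|\pE z\|_2^2$ is within $\epsilon$ of its minimum. If it fails within this time, we return nothing. The vector $\pE z$ is within $\sqrt\epsilon$ of the shortest such vector, so Step 1 of the proof of Theorem~\ref{thm:thin} gives $\pE a\ge\gamma^2-O(\sqrt\epsilon)$.

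Every other inequality leading to \eqref{eq:avg} applies $\pE$ to products $g\cdot f$, where $g$ is as above and $f$ is a sum of squares with coefficients at most $2^{\poly(\Gamma)}$. Any positive semidefinite Gram matrix of such an $f$ has trace at most $2^{\poly(\Gamma)}$. To see this, average $f$ over standard Gaussian $u$ and uniform Boolean $z$. The moment matrix of that distribution is positive definite with $\poly(\Gamma)$-bit entries, so it is $\succeq2^{-\poly(\Gamma)}I$.

The proof divides only by the parameters and by the $m_j$, which are at least $\gamma^{2j}/2$ for small $\epsilon$. Hence \eqref{eq:avg} holds up to an additive error $\sqrt\epsilon\,2^{\poly(\Gamma)}$. For a sufficiently small $\epsilon=2^{-\poly(\Gamma)}$, averaging gives a set $S$ for which $Q=\pE[z_Suu^\top]+\epsilon I$ satisfies
\[
Q\succeq0\qquad\text{and}\qquad\ip{Q,M}<\frac{\gamma}{2C_0V}\ip{Q,M_T}.
\]
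By the last paragraph of that proof, $Q/\ip{Q,M_T}$ is thin. We use these matrices in place of the $Q_S$ and test thinness in exact arithmetic, so Lemma~\ref{lem:split} applies unchanged. Only sets of indices pass from one recursive call to the next, so bit lengths do not accumulate.

\end{document}
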